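\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\argmin}{\operatorname{arg\,min}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\iprod}[2]{\left\langle #1, #2 \right\rangle}

\title{Delayed proximal boosting: the optimal number of weak learners
for non-differentiable losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

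\begin{document}
\maketitle

\begin{abstract}
Boosting minimizes an empirical risk over the span of a class of weak learners, which it accesses through least squares fits.
For a convex and $G$-Lipschitz risk, Fouillen, Boyer and Sangnier proved that residual proximal boosting has error $O(\zeta^{-4}T^{-1/2})$ after $T$ fits, where $\zeta$ is the edge of the class.
Their theorem requires bounded iterates and a span that interpolates arbitrary labels.
This paper removes both requirements and determines the best possible rate, including its leading constant.
We introduce \emph{delayed proximal boosting}, which has the same cost per iteration and error at most $GR/(2\nu_\zeta T)$, where $R$ bounds the initial distance to a minimizer and $\nu_\zeta=(1-\sqrt{1-\zeta^2})/(1+\sqrt{1-\zeta^2})\ge\zeta^2/4$.
Conversely, for every $\zeta$ and $T$, no deterministic procedure based on $T$ least squares fits can guarantee an error below $GR/(2\nu_\zeta T+3/2)$, even for least absolute deviations.
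We also give a version without parameters, and a restarted version that converges linearly for the absolute, pinball and hinge losses.
\end{abstract}

\section{Introduction}

Boosting builds a predictor as a weighted sum of simple functions, called weak learners, which are fitted one after the other.
Its best known forms are AdaBoost \citep{freund1997} and gradient boosting \citep{friedman2001}.
The number of weak learners determines both the training time and the size of the final model.
It is therefore natural to ask how many of them are needed to minimize an empirical risk to a given accuracy.

This question is usually studied by viewing boosting as a descent method with inexact directions \citep{mason2000}.
The quality of the directions is measured by a number $\zeta\in(0,1]$, known as the edge \citep{grubb2011} or the minimal cosine angle \citep{lu2020rgbm}.
For smooth convex losses, $T$ weak learners yield an error $O(1/T)$ with gradient boosting \citep{lu2020rgbm} and $O(1/T^2)$ with a corrected form of Nesterov's acceleration \citep{lu2020agbm}.
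The latter rate has recently been obtained for Newton boosting as well, under assumptions on the Hessian \citep{zoz2026a,zoz2026b}.

Less is known for the non-differentiable losses used in robust regression, quantile regression and large margin classification.
\citet{grubb2011} showed that boosting along subgradients may fail.
They restored convergence, at rate $O(1/\sqrt T)$, by adding the error of each fit to the next target.
The same device is called error feedback in compressed optimization, where the rates for non-smooth convex problems are also of order $1/\sqrt T$ \citep{karimireddy2019,islamov2025}.
\citet{fouillen2023} then replaced subgradients by proximal steps and observed much faster convergence in practice.
Their guarantee for non-differentiable losses is nevertheless $O(\zeta^{-4}T^{-1/2})$, and they attribute the loss of the $O(1/T)$ rate of the proximal point method to the approximation step.

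Two lines of work indicate that $1/T$ should be within reach.
First, when exact projections onto the feasible set are available, $T$ of them give an error $O(1/T)$ \citep{davis2016,thekumparampil2020}, and lower bounds of this order hold in related oracle models \citep{woodworth2016,ouyang2021}.
These results do not involve an edge.
Second, for a budget fixed in advance, one may smooth the loss \citep{nesterov2005} and run the algorithm of \citet{lu2020agbm}.
This leads to the order $1/(\zeta^2T)$ and is the strongest competitor that we know of (see Remark~\ref{rem:smoothing}).
To our knowledge, it has not been determined whether this dependence on $\zeta$ and $T$ can be improved.
We show that its order cannot, and we give a simple algorithm that attains the exact leading constant for every edge.

The paper proceeds as follows.
Section~\ref{sec:problem} states the problem and gives a six-point regression example on which proximal boosting and its residual variant have error $\Omega(1/\sqrt T)$, whatever their steps.
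Section~\ref{sec:algorithm} derives a new method, \emph{delayed proximal boosting}, from Peaceman--Rachford splitting.
Section~\ref{sec:cv} contains the two main results: an upper bound for this method (Theorem~\ref{thm:upper}) and a lower bound with the same leading term for all deterministic procedures (Theorem~\ref{thm:lower}).
It ends with two consequences, on unknown edges and on linear convergence.
The technical arguments are given in the appendices.

\section{Problem and notation}
\label{sec:problem}

Let $(X_1,Y_1),\dots,(X_n,Y_n)\in\X\times\R$ be a sample and let $\ell\colon\R\times\R\to\R$ be a loss, convex in its second argument.
For $f\colon\X\to\R$ and $z\in\R^n$, we write
\[
  f(X_1^n)=(f(X_1),\dots,f(X_n)),\qquad
  D(z)=\frac1n\sum_{i=1}^n\ell(Y_i,z_i),\qquad
  C(f)=D(f(X_1^n)).
\]
Given a class $\F$ of weak learners that contains the constant functions, the problem is
\begin{equation}
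  \underset{f\in\lin\F}{\operatorname{minimize}}\quad C(f).
  \tag{P1}\label{opb:general}
\end{equation}
Equivalently, we minimize $D$ over the subspace
\[
  V=\{f(X_1^n):f\in\lin\F\}\subseteq\R^n .
\]
We denote by $\Pi$ and $\Pi^\perp$ the orthogonal projections onto $V$ and $V^\perp$, and by $\norm{\cdot}$ the Euclidean norm.
The risk $C$ is called $G$-Lipschitz if $|D(z)-D(z')|\le G\norm{z-z'}$ for all $z,z'$.
For the absolute, pinball and hinge losses, one can take $G=1/\sqrt n$.
Finally, for $\lambda>0$,
\[
  \prox_{\lambda D}(z)=\argmin_{y\in\R^n}\left\{\lambda D(y)+\tfrac12\norm{y-z}^2\right\}.
\]

A small example shows that the rate $1/\sqrt T$ of proximal boosting cannot be repaired by tuning.
Fix $T\ge1$, let $\epsilon=1/\sqrt T$, and consider the six observations
\[
  (\epsilon,\epsilon),\quad(-\epsilon,-\epsilon),\quad(1,1),\quad(1,-1),\quad(-1,1),\quad(-1,-1).
\]
Take the absolute loss, let $\F$ be the set of affine functions, and start from the median $f_0=0$.
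The last four points contribute at least $4/6$ to the risk, so $x\mapsto x$ is optimal.
For $\beta\in[0,1]$, the excess risk of $x\mapsto\beta x$ is $\epsilon(1-\beta)/3$.

Here a least squares fit is the exact projection $\Pi$.
Hence proximal boosting and its residual variant (recalled in Section~\ref{sec:rpb}) both reduce to $f_{t+1}(X_1^n)=\Pi\prox_{\lambda_{t+1}D}(f_t(X_1^n))$.
By symmetry, $f_t(x)=\beta_tx$.
With $\mu=\lambda_{t+1}/6$ and $\beta_t\in[0,1]$,
\[
  \beta_{t+1}-\beta_t
  =\frac{\epsilon\min\{\mu,\epsilon(1-\beta_t)\}+\min\{\mu,1-\beta_t\}-\min\{\mu,1+\beta_t\}}{2+\epsilon^2}
  \in\left[-\beta_t,\frac{\epsilon^2}{2}\right].
\]
Thus $0\le\beta_t\le1/2$ for all $t\le T$.
For every choice of steps, the first $T$ models have excess risk at least $1/(6\sqrt T)$.
On the same data, the method proposed below has excess risk at most $1/(2T)$ (Theorem~\ref{thm:upper} with $\nu=1$, $G=1/\sqrt6$ and $R=\sqrt6$).

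\section{Algorithms}
\label{sec:algorithm}

Problem~\eqref{opb:general} has two ingredients, the function $D$ and the constraint $z\in V$.
The first is easy to handle, since its proximal operator acts coordinate by coordinate.
The second is accessible only through the weak learners.
We first recall how to treat the pair when $\Pi$ is available, and then explain how to replace $\Pi$ by a single fit.
Table~\ref{tab:recap} gathers the guarantees discussed in Section~\ref{sec:cv}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
  \textsc{Method} & \textsc{Assumptions} & \textsc{Error after $T$ fits}\\ \hline
  Residual proximal boosting & (A), bounded iterates & $O(\zeta^{-4}T^{-1/2})$\\
  Algorithm~\ref{alg:dpb} & (B) & at most $GR/(2\nu_\zeta T)$\\
  Any deterministic procedure & (B), worst case & at least $GR/(2\nu_\zeta T+3/2)$
\end{tabular}
\caption{Guarantees for convex Lipschitz risks. Assumption (A) implies Assumption (B).}
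\label{tab:recap}
\end{table}

\subsection{The Peaceman--Rachford method}

Peaceman--Rachford splitting \citep{peaceman1955,lions1979} minimizes $D$ over $V$ by composing two reflections:
\begin{equation}
  y_t=\prox_{\lambda D}(z_t),\qquad z_{t+1}=(2\Pi-I)(2y_t-z_t).
  \label{equ:pr}
\end{equation}
The point $z_t$ is allowed to leave $V$, and its component in $V^\perp$ acts as a Lagrange multiplier for the constraint.
This multiplier is what the iteration of Section~\ref{sec:problem} lacks.
Although $(z_t)_t$ may oscillate, the averaged iterates converge in value at rate $O(1/T)$ for any fixed $\lambda$ \citep{davis2016,chen2025}.

\subsection{Residual proximal boosting}
\label{sec:rpb}

The method of \citet{fouillen2023} starts from a best constant $f_0$ and from $\Delta_0=0$.
Given steps $\lambda_t>0$, it iterates
\begin{gather*}
  r_t=\frac{\prox_{\lambda_{t+1}D}(f_t(X_1^n))-f_t(X_1^n)}{\lambda_{t+1}},\qquad
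  g_{t+1}\in\argmin_{g\in\F}\norm{g(X_1^n)-r_t-\Delta_t},\\
  f_{t+1}=f_t+\lambda_{t+1}g_{t+1},\qquad
  \Delta_{t+1}=r_t+\Delta_t-g_{t+1}(X_1^n).
\end{gather*}
The vector $r_t$ contains the pseudo-residuals, and the fitting error $\Delta_t$ is called the residual.
Plain proximal boosting keeps $\Delta_t=0$.
In both cases, the proximal operator is evaluated at a point of $V$.

\subsection{Boosting with a delayed residual}

Algorithm~\ref{alg:dpb} also uses one proximal step and one fit per iteration, and it stores one more vector $\Gamma_t\in\R^n$.
Formulas for its pseudo-residuals are listed in Appendix~\ref{app:losses}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
  \REQUIRE $\lambda>0$ (proximal step), $\nu\in(0,1]$ (shrinkage coefficient), $f_0\in\lin\F$ (by default, a best constant).
  \STATE Set $\Gamma_0\gets0$ and $\Delta_0\gets0$.
  \FOR{$t=0$ \TO $T-1$}
    \STATE Set $z_t\gets f_t(X_1^n)+\Gamma_t-\Delta_t$ \COMMENT{shifted predictions}.
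    \STATE Compute $r_t\gets\prox_{\lambda D}(z_t)-z_t$ \COMMENT{pseudo-residuals}.
    \STATE Set $s_t\gets\Gamma_t+(1+\nu)r_t$ \COMMENT{target}.
    \STATE Compute $g_{t+1}\in\argmin_{g\in\F}\norm{g(X_1^n)-s_t}$.
    \STATE Set $f_{t+1}\gets f_t+\nu g_{t+1}$.
    \STATE Set $\Gamma_{t+1}\gets\Delta_t-(1-\nu)r_t$ and $\Delta_{t+1}\gets s_t-g_{t+1}(X_1^n)$.
  \ENDFOR
  \ENSURE $\bar f_T=\frac1T\sum_{t=0}^{T-1}\left(f_t+\frac12g_{t+1}\right)$.
\end{algorithmic}
\caption{Delayed proximal boosting.}
\label{alg:dpb}
\end{algorithm}

There are three differences from residual proximal boosting.
First, the proximal operator is evaluated at a shifted point, which supplies the missing multiplier.
Second, for $t\ge1$ the target is
\[
  s_t=(1+\nu)r_t-(1-\nu)r_{t-1}+\Delta_{t-1},
\]
so that a fitting error is refitted two iterations later instead of one.
This delay gives the method its name.
Third, the output is an average.
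It is still an additive model with $T$ new weak learners:
\[
  \bar f_T=f_0+\frac1T\sum_{t=1}^T\left(\frac12+\nu(T-t)\right)g_t .
\]
When the fits are exact projections and $\nu=1$, the sequence $(z_t)_t$ is that of Equation~\eqref{equ:pr}.

\section{Convergence results}
\label{sec:cv}

We begin with the result to be improved.
It relies on the following form of the edge condition.
\begin{description}
\item[(A)] There is $\zeta\in(0,1]$ such that, for every $r\in\R^n$, some $g\in\F$ satisfies $\norm{g(X_1^n)-r}^2\le(1-\zeta^2)\norm r^2$.
\end{description}

\begin{theorem}[{\citealp[Theorem~3]{fouillen2023}}]
\label{thm:source}
Suppose that (A) holds, that $C$ is convex and $G$-Lipschitz, and that $f^\star$ solves \eqref{opb:general}.
Run residual proximal boosting with $\lambda_t=1/\sqrt t$.
If $f^\star(X_1^n)$ and all the vectors $f_t(X_1^n)$ have norm at most $R_0$, then
\[
  \min_{1\le t\le T}C(f_t)-C(f^\star)\le
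  \frac{2R_0^2}{\sqrt T}+\frac{40G^2}{\zeta^4\sqrt T}+\frac{2G^2}{\zeta^4T^{3/2}} .
\]
\end{theorem}

Taking $r\in V^\perp$ shows that (A) forces $V=\R^n$.
It therefore fails as soon as two observations share an input, as in Section~\ref{sec:problem}.
It also fails for linear learners with fewer than $n-1$ covariates, and for stumps when four inputs form an axis-parallel rectangle.
We only ask for an edge on $V$, in the spirit of the minimal cosine angle of \citet{lu2020rgbm}.
\begin{description}
\item[(B)] There is $\zeta\in(0,1]$ such that, for every $r\in V$, some $g\in\F$ satisfies $\norm{g(X_1^n)-r}^2\le(1-\zeta^2)\norm r^2$.
\end{description}
Assumption (A) implies (B) with the same $\zeta$.
Moreover, every class that is stable under multiplication by scalars satisfies (B) on every sample.
Indeed, $V$ then has a basis of unit vectors $u_j$ of the form $g(X_1^n)$ with $g\in\F$, and one can take for $\zeta$ the minimum of $\max_j|\iprod r{u_j}|$ over the unit sphere of $V$, which is positive by compactness.

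The edge enters our results through the quantity
\begin{equation}
  \nu_\zeta=\frac{1-\sqrt{1-\zeta^2}}{1+\sqrt{1-\zeta^2}}
  =\frac{\zeta^2}{\bigl(1+\sqrt{1-\zeta^2}\bigr)^2}
  \in\left[\frac{\zeta^2}{4},\zeta^2\right].
  \label{equ:nu}
\end{equation}

\begin{theorem}
\label{thm:upper}
Suppose that (B) holds and that $C$ is convex and $G$-Lipschitz.
Run Algorithm~\ref{alg:dpb} with any $\lambda>0$ and any $\nu\in(0,\nu_\zeta]$.
Then, for all $T\ge1$ and all $f\in\lin\F$,
\[
  C(\bar f_T)-C(f)\le\frac1{4T}\left(\frac{\norm{f_0(X_1^n)-f(X_1^n)}^2}{\lambda\nu^2}+\lambda G^2\right).
\]
In particular, if $f^\star$ solves \eqref{opb:general} and $\norm{f_0(X_1^n)-f^\star(X_1^n)}\le R$, the step $\lambda=R/(\nu G)$ gives
\[
  C(\bar f_T)-C(f^\star)\le\frac{GR}{2\nu T}\qquad\text{for all }T\ge1 .
\]
\end{theorem}

\begin{proof}
For $g\in\F$ and $s\in\R^n$, we have $\norm{g(X_1^n)-s}^2=\norm{g(X_1^n)-\Pi s}^2+\norm{\Pi^\perp s}^2$.
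A best fit to $s_t$ is thus a best fit to $\Pi s_t$, and (B) gives
\begin{equation}
  \norm{g_{t+1}(X_1^n)-\Pi s_t}\le\sqrt{1-\zeta^2}\norm{\Pi s_t}.
  \label{equ:fit}
\end{equation}
This is Assumption (E) of Appendix~\ref{app:upper}.
The claim follows from Theorem~\ref{thm:abstract} with $F=D$, $x_t=f_t(X_1^n)$ and $p_t=g_{t+1}(X_1^n)$.
\end{proof}

With $\nu=\nu_\zeta$, the error is at most $2GR/(\zeta^2T)$.
For fixed $G$ and $R_0$, the number of weak learners that guarantees accuracy $\varepsilon$ drops from order $\zeta^{-8}\varepsilon^{-2}$ in Theorem~\ref{thm:source} to order $\zeta^{-2}\varepsilon^{-1}$.
Nothing is assumed about the iterates, and the parameters do not depend on $T$.
The fits need not be exact either, since only Inequality~\eqref{equ:fit} is used.

We now turn to optimality.
A \emph{fitting rule} for $\F$ maps each $s\in\R^n$ to an element of $\argmin_{g\in\F}\norm{g(X_1^n)-s}$.
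A \emph{deterministic procedure with $T$ fits} is given the sample, the loss and the numbers $\zeta$, $G$, $R$ and $T$, but it accesses $\F$ only through a fitting rule.
It submits $T$ targets, each of which may depend arbitrarily on the previous answers.
It then returns a linear combination of the $T$ answers and of the constant function.
No limit is placed on its computations.
This covers momentum, smoothing, line searches on the weight of a learner, and fully corrective updates.

\begin{theorem}
\label{thm:lower}
Let $\zeta\in(0,1]$, $T\ge1$ and $R>0$, and consider the loss $\ell(y,y')=|y-y'|$.
There is a sample of size $n=O(T^4)$, with best constant $f_0=0$, that has the following property.
For every deterministic procedure with $T$ fits, there are a class $\F$ and a fitting rule such that:
\begin{enumerate}
  \item $\F$ contains the constants, is stable under multiplication by scalars, and satisfies (B) with edge $\zeta$;
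  \item Problem~\eqref{opb:general} has a solution $f^\star$ with $\norm{f_0(X_1^n)-f^\star(X_1^n)}=R$;
  \item with $G=1/\sqrt n$, the output $\hat f$ of the procedure satisfies
  \[
    C(\hat f)-C(f^\star)\ge\frac{GR}{2\nu_\zeta T+3/2}.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Let $\mathcal E_T(\zeta)$ be the infimum, over deterministic procedures with $T$ fits, of the worst value of $(C(\hat f)-C(f^\star))/(GR)$.
The worst case is taken over all convex $G$-Lipschitz risks, all classes satisfying (B) and all fitting rules, with a solution within distance $R$ of the initial constant.
Theorems~\ref{thm:upper} and~\ref{thm:lower} together state that
\[
  \frac1{2\nu_\zeta T+3/2}\le\mathcal E_T(\zeta)\le\frac1{2\nu_\zeta T},
  \qquad\text{hence}\qquad
  \lim_{T\to\infty}T\,\mathcal E_T(\zeta)=\frac{\bigl(1+\sqrt{1-\zeta^2}\bigr)^2}{2\zeta^2}.
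\]
In other words, replacing exact projections by weak learners multiplies the required number of fits by exactly $1/\nu_\zeta$ in the limit of high accuracy, and Algorithm~\ref{alg:dpb} attains this limit.

Unlike Theorem~\ref{thm:source}, Theorem~\ref{thm:upper} needs a lower bound on the edge in order to choose $\nu$.
The usual device of running a grid of parameters removes this need.

\begin{corollary}
\label{cor:free}
Let copy $j\ge1$ of Algorithm~\ref{alg:dpb} start from $f_0$ with $\nu=2^{-j}$ and $\lambda=4^j$.
In round $i=1,2,\dots$, perform one iteration of each copy $j$ such that $j^2$ divides $i$.
After $T$ fits in total, let $f_{\mathrm{best}}$ have the least risk among $f_0$ and the current outputs of the copies.
Under the assumptions of Theorem~\ref{thm:upper}, and with $k=\lceil\log_2(4/\zeta^2)\rceil$,
\[
  C(f_{\mathrm{best}})-C(f^\star)\le\frac{k^2}{T}\left(R^2+\frac{64G^2}{\zeta^4}\right).
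\]
\end{corollary}

\begin{proof}
If $T<2k^2$, the claim follows from $C(f_0)-C(f^\star)\le GR\le(R^2+G^2)/2$.
Assume that $T\ge2k^2$.
The first $i$ rounds use at most $i\sum_jj^{-2}\le2i$ fits.
So copy $k$ has performed at least $\lfloor T/(2k^2)\rfloor\ge T/(4k^2)$ iterations.
Since $2^{-k}\le\zeta^2/4\le\nu_\zeta$, Theorem~\ref{thm:upper} bounds its error by $k^2(R^2+4^kG^2)/T$.
Finally, $4^k\le64/\zeta^4$.
\end{proof}

This procedure uses none of $\zeta$, $G$, $R$ and $T$.
In the setting of Theorem~\ref{thm:source} one can take $R=2R_0$, so its guarantee is at most $2k^2/\sqrt T$ times the bound of that theorem.

\citet[Theorem~2]{fouillen2023} and \citet{lu2020agbm} also prove linear rates, for smooth and strongly convex risks.
Combining Theorem~\ref{thm:upper} with a standard restart argument \citep{gilpin2012,roulet2020} gives a linear rate for the usual non-differentiable losses.
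Suppose that $\ell$ is non-negative and that each $\ell(y,\cdot)$ is a maximum of finitely many affine functions.
Then $D$ attains its minimum $C^\star$ over $V$ on a polyhedron $S$.
By the error bound of \citet{hoffman1952}, the distance to a non-empty polyhedron is at most a constant times the largest violation of its defining inequalities.
Hence there is $\mu>0$, depending on the sample and on $V$, such that
\begin{equation}
  D(x)-C^\star\ge\mu\operatorname{dist}(x,S)\qquad\text{for all }x\in V.
  \label{equ:sharp}
\end{equation}

\begin{corollary}
\label{cor:linear}
Suppose that (B) and \eqref{equ:sharp} hold and that $C$ is convex and $G$-Lipschitz.
Let $\nu\in(0,\nu_\zeta]$ and let $\varepsilon_0>0$ be an upper bound on $C(f_0)-C^\star$.
In stage $i=0,1,\dots$, run $\lceil G/(\mu\nu)\rceil$ iterations of Algorithm~\ref{alg:dpb} with $\lambda=2^{-i}\varepsilon_0/(\mu\nu G)$, starting from the previous output (from $f_0$ if $i=0$).
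After $i$ stages, the excess risk is at most $2^{-i}\varepsilon_0$.
\end{corollary}

\begin{proof}
If stage $i$ starts with excess risk at most $\varepsilon_i=2^{-i}\varepsilon_0$, then it starts within distance $R=\varepsilon_i/\mu$ of $S$.
Its step is $R/(\nu G)$, so by Theorem~\ref{thm:upper} it ends with excess risk at most $\mu R/2=\varepsilon_{i+1}$.
\end{proof}

\begin{remark}
\label{rem:smoothing}
For an $L$-smooth risk and under (A), \citet{lu2020agbm} state the bound $(4+\zeta^2)LR^2/(2\zeta^4(M+1)^2)$ after $T=2M$ fits.
The $L$-smooth Moreau envelope of $D$ is within $G^2/(2L)$ of $D$.
If one grants that their bound extends to (B) and to an arbitrary comparator, the best $L$ gives an error $2\sqrt{4+\zeta^2}\,GR/(\zeta^2(T+2))$.
For a fixed budget, we therefore regard the order of Theorem~\ref{thm:upper} as accessible by known techniques.
The leading constant obtained in this way is larger than the optimal one by a factor between $2$ and $4\sqrt5$.
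Moreover, the smoothing level is tied to $T$, and running longer does not remove the bias that it introduces.
\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} concerns (B), and it has no analogue under (A).
Indeed, under (A) there is no constraint, so the minimizer of $D$ closest to $f_0(X_1^n)$ can be computed coordinate by coordinate.
Least squares boosting toward this vector has error at most $GR(1-\zeta^2)^{T/2}$.
This shortcut is in general inconsistent when $V\ne\R^n$, since it converges to the projection of its target onto $V$.
The non-differentiability of the loss is thus an intrinsic difficulty only when the span does not interpolate.
If one does not know which case holds, alternating between the shortcut and Algorithm~\ref{alg:dpb} and keeping the better model gives both guarantees, with $T$ halved.
\end{remark}

\section{Conclusion}

This paper has determined the leading term of the worst-case error of boosting for convex Lipschitz losses, namely $GR/(2\nu_\zeta T)$.
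It is attained by a variant of residual proximal boosting that shifts the argument of the proximal operator, delays the residual and averages its iterates.
The guarantee applies to every class of weak learners that is stable under scaling, and it cannot be improved to first order even for least absolute deviations.

Several questions remain.
Our two bounds differ by the term $3/2$ in the denominator, so the exact value of $\mathcal E_T(\zeta)$ for finite $T$ is not settled.
The lower bound does not cover randomized procedures, weighted fits such as those of Newton boosting, or methods that use the internal structure of trees.
Finally, the study is theoretical and concerns the training risk.
The practical behavior and the generalization error of the method have yet to be examined.

\appendix

\section{Analysis of the delayed Peaceman--Rachford method}
\label{app:upper}

\subsection{Setting}

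Let $F\colon\R^n\to\R$ be convex and let $V$ be a subspace of $\R^n$, with projections $\Pi$ and $\Pi^\perp$ as before.
Fix $\lambda>0$, $\nu\in(0,1]$, $x_0\in V$ and $\Gamma_0=\Delta_0=0$.
We study the recursion
\begin{equation}
\begin{aligned}
  z_t&=x_t+\Gamma_t-\Delta_t, & y_t&=\prox_{\lambda F}(z_t), & r_t&=y_t-z_t,\\
  s_t&=\Gamma_t+(1+\nu)r_t, & x_{t+1}&=x_t+\nu p_t,\\
  \Gamma_{t+1}&=\Delta_t-(1-\nu)r_t, & \Delta_{t+1}&=s_t-p_t,
\end{aligned}
\label{equ:rec}
\end{equation}
with output $\bar x_T=\frac1T\sum_{t=0}^{T-1}(x_t+\frac12p_t)$.
The vectors $p_t$ are arbitrary, subject to the following assumption.
\begin{description}
\item[(E)] For all $t$, $p_t\in V$ and $\norm{\Pi s_t-p_t}\le\sqrt{1-\zeta^2}\norm{\Pi s_t}$.
\end{description}
In particular, $x_t\in V$ for all $t$.
We use two auxiliary sequences,
\[
  d_t=\Gamma_t-\Delta_t,\qquad v_t=x_t+\nu(\Gamma_t+\Delta_t).
\]
Substituting \eqref{equ:rec} gives
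\begin{equation}
  y_t=x_t+d_t+r_t,\qquad d_{t+1}=-d_t-2r_t+p_t,\qquad v_{t+1}=v_t+2\nu^2r_t .
  \label{equ:aux}
\end{equation}
The update of $v_t$ does not involve $p_t$.
Such virtual sequences are a standard tool for error feedback \citep{karimireddy2019,lu2020agbm}.
We also note that the ratio $\nu_\zeta$ appears in the optimal step size of error feedback for smooth and strongly convex functions \citep{berg2025}.

\subsection{A decreasing potential}

\begin{lemma}
\label{lem:potential}
Suppose that (E) holds and that $\nu\le\nu_\zeta$.
Let $\theta=(1-\nu)/(1+\nu)$ and fix $x\in V$.
Define
\[
  E_t=\frac14\norm{\Pi^\perp d_t}^2+\frac1{4\nu^2}\norm{\Pi v_t-x}^2+S_t,
  \qquad
  S_t=\frac1{2\theta}\left(\norm{\Pi\Gamma_t}^2+\norm{\Pi\Delta_t}^2\right),
\]
with $S_t=0$ if $\nu=1$.
Then, for all $t\ge0$,
\[
  \lambda\bigl(F(y_t)-F(x)\bigr)\le E_t-E_{t+1}
  \qquad\text{and}\qquad
  E_t\ge\frac14\norm{d_t}^2 .
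\]
\end{lemma}

\begin{proof}
We compute the increments of the three terms of $E_t$.
Since $x_t$, $p_t$ and $x$ lie in $V$, Equation~\eqref{equ:aux} gives $\Pi^\perp d_{t+1}=-\Pi^\perp(d_t+2r_t)$ and $\Pi^\perp(y_t-x)=\Pi^\perp(d_t+r_t)$.
Therefore
\begin{equation}
  \frac14\norm{\Pi^\perp d_{t+1}}^2-\frac14\norm{\Pi^\perp d_t}^2
  =\iprod{\Pi^\perp r_t}{d_t+r_t}=\iprod{\Pi^\perp r_t}{y_t-x}.
  \label{equ:inc1}
\end{equation}
The update of $v_t$ gives
\begin{equation}
  \frac1{4\nu^2}\norm{\Pi v_{t+1}-x}^2-\frac1{4\nu^2}\norm{\Pi v_t-x}^2
  =\iprod{\Pi r_t}{v_t-x}+\nu^2\norm{\Pi r_t}^2 .
  \label{equ:inc2}
\end{equation}
For the last term, we claim that
\begin{equation}
  S_{t+1}-S_t\le\iprod{\Pi r_t}{(1-\nu)\Gamma_t-(1+\nu)\Delta_t}+(1-\nu^2)\norm{\Pi r_t}^2 .
  \label{equ:inc3}
\end{equation}
The condition $\nu\le\nu_\zeta$ is equivalent to $\sqrt{1-\zeta^2}\le\theta$, so (E) implies $\norm{\Pi\Delta_{t+1}}\le\theta\norm{\Pi s_t}$.
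If $\nu=1$, it follows that $\Pi\Delta_t=\Pi\Gamma_t=0$ for all $t$, and both sides of \eqref{equ:inc3} vanish.
If $\nu<1$, we use $(1-\nu)/\theta=1+\nu$ and $\theta(1+\nu)=1-\nu$ to obtain
\begin{align*}
  S_{t+1}
  &\le\frac1{2\theta}\norm{\Pi\Delta_t-(1-\nu)\Pi r_t}^2+\frac\theta2\norm{\Pi\Gamma_t+(1+\nu)\Pi r_t}^2\\
  &=\frac1{2\theta}\norm{\Pi\Delta_t}^2+\frac\theta2\norm{\Pi\Gamma_t}^2
   +\iprod{\Pi r_t}{(1-\nu)\Gamma_t-(1+\nu)\Delta_t}+(1-\nu^2)\norm{\Pi r_t}^2 .
\end{align*}
As $\theta\le1/\theta$, the first two terms add up to at most $S_t$, which proves \eqref{equ:inc3}.

Now $y_t-v_t=(1-\nu)\Gamma_t-(1+\nu)\Delta_t+r_t$.
The right-hand side of \eqref{equ:inc3} thus equals $\iprod{\Pi r_t}{y_t-v_t}-\nu^2\norm{\Pi r_t}^2$.
Adding \eqref{equ:inc1}, \eqref{equ:inc2} and \eqref{equ:inc3}, we get
\[
  E_{t+1}-E_t\le\iprod{r_t}{y_t-x}\le\lambda\bigl(F(x)-F(y_t)\bigr),
\]
where the last step uses $-r_t/\lambda\in\partial F(y_t)$.
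This is the first assertion.
The second follows from
\[
  S_t\ge\frac12\left(\norm{\Pi\Gamma_t}^2+\norm{\Pi\Delta_t}^2\right)\ge\frac14\norm{\Pi d_t}^2 ,
\]
which also holds for $\nu=1$, since all three quantities are then zero.
\end{proof}

\subsection{Rate for Lipschitz functions}

\begin{theorem}
\label{thm:abstract}
Suppose that (E) holds, that $\nu\le\nu_\zeta$ and that $F$ is convex and $G$-Lipschitz.
Then, for all $T\ge1$ and $x\in V$,
\[
  F(\bar x_T)-F(x)\le\frac1{4T}\left(\frac{\norm{x_0-x}^2}{\lambda\nu^2}+\lambda G^2\right).
\]
\end{theorem}

\begin{proof}
Let $\bar y_T=\frac1T\sum_{t=0}^{T-1}y_t$.
By convexity and Lemma~\ref{lem:potential},
\[
  \lambda T\bigl(F(\bar y_T)-F(x)\bigr)\le E_0-E_T\le\frac{\norm{x_0-x}^2}{4\nu^2}-\frac14\norm{d_T}^2 .
\]
By Equation~\eqref{equ:aux}, $x_t+\frac12p_t-y_t=\frac12(d_{t+1}-d_t)$.
These differences telescope and $d_0=0$, so $\bar x_T-\bar y_T=d_T/(2T)$.
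The Lipschitz property then gives
\[
  \lambda T\bigl(F(\bar x_T)-F(x)\bigr)
  \le\frac{\norm{x_0-x}^2}{4\nu^2}+\frac{\lambda G}{2}\norm{d_T}-\frac14\norm{d_T}^2
  \le\frac{\norm{x_0-x}^2}{4\nu^2}+\frac{\lambda^2G^2}{4}.\qedhere
\]
\end{proof}

The gap between the models and the proximal points is paid for only once here.
In the proof of Theorem~\ref{thm:source} it is paid for at every iteration, which forces the steps to decrease.

\section{Analysis of the worst case}
\label{app:lower}

The proof of Theorem~\ref{thm:lower} uses two classical ideas: a chain of differences \citep{nesterov2004,woodworth2016}, and an adversary that chooses its directions orthogonal to past queries \citep{nemirovski1983}.
We adapt the geometry of the chain to the edge, build a class whose exact least squares fits advance along it by one link at a time, and embed the result in a least absolute deviations problem.

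\subsection{Setting}

Throughout, $\rho=\sqrt{1-\zeta^2}$ and $\nu=\nu_\zeta=(1-\rho)/(1+\rho)$.
Let $H$ be a Euclidean space with orthonormal basis $e_1,\dots,e_{T+1},j_0,\dots,j_{T+1}$.
Define
\[
  q_T=e_{T+1},\qquad q_{t-1}=\zeta e_t+\rho q_t\quad(t=T,\dots,1).
\]
Each $q_t$ is a unit vector of $\lin(e_{t+1},\dots,e_{T+1})$.
Define also
\[
  W_t=\lin(e_1,\dots,e_t,j_0,\dots,j_t)\quad(0\le t\le T+1),\qquad
  U_t=W_t\oplus\R q_t\quad(0\le t\le T).
\]
The last sum is orthogonal.
We have $W_0=\R j_0$ and $W_{T+1}=H$.
Since $q_{t-1}\in U_t$, the spaces $U_t$ are increasing, and $q_0,\dots,q_t\in U_t$.
We write $\Pi_t$ for the orthogonal projection of $H$ onto $U_t$.

\subsection{The class of weak learners}

Let
\[
  K=W_0\cup\bigcup_{t=0}^TK_t,\qquad
  K_t=\{h\in W_{t+1}:\norm{\Pi_th}\le\zeta\norm h\}.
\]

\begin{lemma}
\label{lem:cone}
There is a map $Q\colon H\to K$, sending each $u$ to a point of $K$ nearest to $u$, such that:
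\begin{enumerate}
  \item $\norm{Q(u)-u}^2\le(1-\zeta^2)\norm u^2$ for all $u\in H$;
  \item $Q(U_t)\subseteq W_{t+1}$ for $0\le t\le T-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $K$ is closed and stable under multiplication by scalars.
Its points nearest to $u$ are therefore the vectors $\iprod uh h$, where $h$ maximizes $|\iprod uh|$ over the unit vectors of $K$.
The squared distance is $\norm u^2-\iprod uh^2$.
Among the nearest points, let $Q(u)$ be one that lies in $W_i$ with $i$ as small as possible.
It suffices to prove both claims when $\norm u=1$.

For the first claim, note that $H=U_T\oplus\R j_{T+1}$.
Write $u=w\cos\varphi+j\sin\varphi$, where $w\in U_T$ is a unit vector, $j=\pm j_{T+1}$ and $\varphi\in[0,\pi/2]$.
Let $\varphi_0=\arccos\zeta$.
If $\varphi\ge\varphi_0$, then $u\in K_T$.
Otherwise, $h=\zeta w+\rho j$ is a unit vector of $K_T$, and $\iprod uh=\cos(\varphi_0-\varphi)\ge\zeta$.

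For the second claim, write $u=w+\beta q_t$ with $w\in W_t$ and $\norm w^2+\beta^2=1$.
Then
\[
  h=\zeta w+\beta e_{t+1}+\rho\norm w j_{t+1}
\]
is a unit vector of $W_{t+1}$.
Since $\Pi_te_{t+1}=\zeta q_t$ and $\Pi_tj_{t+1}=0$, we have $\Pi_th=\zeta u$.
So $h\in K_t$ and $\iprod uh=\zeta$.
If $i>t$ and $h'$ is a unit vector of $K_i$, then $u\in U_i$ gives $|\iprod u{h'}|\le\norm{\Pi_ih'}\le\zeta$.
The maximum over $K$ is thus attained in $W_0\cup K_0\cup\dots\cup K_t\subseteq W_{t+1}$.
\end{proof}

\subsection{An isometric embedding}

Consider an orthonormal family of $\R^n$, divided into levels as follows.
Level $0$ consists of $a_0$ and $c_0$.
For $1\le t\le T$, level $t$ consists of $a_t$, $b_t$ and $c_t$.
Level $T+1$ consists of $b_{T+1}$ and $c_{T+1}$.
For $h\in H$, put $\xi_t=\iprod h{q_t}$ and
\begin{equation}
  Jh=\frac{\xi_0}{\sqrt2}\,a_0
  +\sum_{t=1}^T\left(\frac{\xi_t-\xi_{t-1}}{2\sqrt\nu}\,a_t+\frac{\sqrt\nu(\xi_t+\xi_{t-1})}{2}\,b_t\right)
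  +\frac{\xi_T}{\sqrt2}\,b_{T+1}
  +\sum_{t=0}^{T+1}\iprod h{j_t}c_t .
  \label{equ:J}
\end{equation}

\begin{lemma}
\label{lem:embedding}
The linear map $J\colon H\to\R^n$ is an isometry.
Moreover, for $0\le t\le T$:
\begin{enumerate}
  \item if $h\in W_t$, then only the vectors of levels at most $t$ have non-zero coefficients in \eqref{equ:J};
  \item if $s\in\R^n$ is orthogonal to all levels above $t$, then $J^\top s$ lies in $U_t$ and is determined by the inner products of $s$ with the vectors of levels at most $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Squaring $\xi_{t-1}-\rho\xi_t=\frac{1+\rho}2(\xi_{t-1}-\xi_t)+\frac{1-\rho}2(\xi_{t-1}+\xi_t)$ and dividing by $\zeta^2=(1-\rho)(1+\rho)$ gives, for $1\le t\le T$,
\[
  \iprod h{e_t}^2=\frac{(\xi_{t-1}-\rho\xi_t)^2}{\zeta^2}
  =\frac{(\xi_t-\xi_{t-1})^2}{4\nu}+\frac{\nu(\xi_t+\xi_{t-1})^2}{4}+\frac{\xi_{t-1}^2-\xi_t^2}{2}.
\]
Summing over $t$, and adding $\iprod h{e_{T+1}}^2=\xi_T^2$ and $\sum_t\iprod h{j_t}^2$, we obtain $\norm h^2=\norm{Jh}^2$.

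If $h\in W_t$, then $\xi_i=0$ for $i\ge t$ and $\iprod h{j_i}=0$ for $i>t$, which proves the first claim.
For the second, transposing \eqref{equ:J} and dropping the levels above $t$ gives
\[
  J^\top s=\frac{\iprod s{a_0}}{\sqrt2}q_0
  +\sum_{i=1}^t\left(\frac{\iprod s{a_i}}{2\sqrt\nu}(q_i-q_{i-1})+\frac{\sqrt\nu\iprod s{b_i}}{2}(q_i+q_{i-1})\right)
  +\sum_{i=0}^t\iprod s{c_i}j_i\in U_t .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The sample.}
Let
\[
  m=4(T+1)(T^2+8T+6),\qquad N=\lceil4\nu m\rceil+T+1,\qquad\alpha=\frac R{\sqrt{1+\nu T}} .
\]
The sample consists of:
\begin{itemize}
  \item a block $I_0$ of $2m$ observations, half with label $\alpha/(2\sqrt m)$ and half with the opposite label;
  \item blocks $I_1,\dots,I_T$ of $N$ observations each, with label $0$;
  \item $3T+3$ pairs of observations, the two members of a pair having the same input and labels $R$ and $-R$.
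\end{itemize}
All inputs are otherwise distinct, and $\X$ is the set of these inputs.
Functions on $\X$ are identified with the vectors of $\R^n$ that are constant on each pair.
The label vector $Y$ has unique median $0$, so $f_0=0$.
The sample size satisfies
\begin{equation}
  n=2m+TN+6T+6\le(2+4\nu T)m+T^2+8T+6=O(T^4).
  \label{equ:n}
\end{equation}
Let $\sigma_0\in\R^n$ contain the signs of the labels on $I_0$ and zeros elsewhere.
We fix level $0$ by setting $a_0=\sigma_0/\sqrt{2m}$ and $c_0=(1,\dots,1)/\sqrt n$.
These vectors are orthonormal, and $Y$ coincides with $\alpha a_0/\sqrt2$ on $I_0\cup\dots\cup I_T$.
Let $Z$ be the space of vectors that are supported on the pairs and constant on each pair.
Its dimension is $3T+3$.

\paragraph{The adversary.}
Fix a deterministic procedure.
We construct the other levels and the answers by induction on $t=1,\dots,T$.
Suppose that the levels below $t$ and the answers $g_1,\dots,g_{t-1}$ are defined, and let $s_t$ be the next target of the procedure.
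Let $\sigma_t$ be a vertex of the non-empty polytope
\[
  \{\sigma\in[-1,1]^n:\sigma\text{ is supported on }I_t\text{ and orthogonal to }c_0,s_1,\dots,s_t\}.
\]
At most $t+1$ coordinates of $\sigma_t$ in $I_t$ lie in $(-1,1)$.
Otherwise, some non-zero vector supported on these coordinates would satisfy the $t+1$ orthogonality constraints, and $\sigma_t$ would not be a vertex.
Hence
\begin{equation}
  \norm{\sigma_t}^2\ge N-T-1\ge4\nu m .
  \label{equ:sigma}
\end{equation}
Set $a_t=\sigma_t/\norm{\sigma_t}$.
Choose orthonormal $b_t,c_t\in Z$, orthogonal to $c_0$, to $s_1,\dots,s_t$, and to $b_i$ and $c_i$ for $1\le i<t$.

Level $t$ is orthogonal to $s_t$, and all later levels will be too.
By Lemma~\ref{lem:embedding}, the vector $J^\top s_t$ is then already determined, and it lies in $U_{t-1}$.
By Lemma~\ref{lem:cone}, $Q(J^\top s_t)\in W_t$.
By Lemma~\ref{lem:embedding} again,
\[
  g_t=JQ(J^\top s_t)
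\]
involves only the levels defined so far.
We give this answer to the procedure.

After the last answer, choose orthonormal $b_{T+1},c_{T+1}\in Z$, orthogonal to $c_0$, to $s_1,\dots,s_T$, and to the previous $b_i$ and $c_i$.
Every vector chosen in $Z$ is subject to at most $1+T+(2T+1)<\dim Z$ linear constraints, so all these choices are possible.
The whole family is orthonormal, either by construction or because supports are disjoint.

Now set $\F=JK$, with the rule $s\mapsto JQ(J^\top s)$.
The elements of $JH$ are constant on each pair, so they are functions on $\X$.
Since $J$ is an isometry,
\[
  \norm{Jh-s}^2=\norm{h-J^\top s}^2+\norm s^2-\norm{J^\top s}^2,
\]
so this is a fitting rule for $\F$.
It reproduces the answers $g_1,\dots,g_T$.
The class $\F$ is stable under multiplication by scalars and contains the constants $JW_0=\R c_0$.
It satisfies (B) by Lemma~\ref{lem:cone}.
That lemma also shows that no non-zero vector of $H$ is orthogonal to $K$, so $V=JH$.

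\paragraph{The solution.}
The vectors $q_0,\dots,q_T$ form a basis of $\lin(e_1,\dots,e_{T+1})$.
This space therefore contains a vector $h^\star$ with $\iprod{h^\star}{q_t}=\alpha$ for all $t$.
Let $f^\star$ be the function with prediction vector
\[
  Jh^\star=\alpha\left(\frac{a_0}{\sqrt2}+\sqrt\nu\sum_{t=1}^Tb_t+\frac{b_{T+1}}{\sqrt2}\right).
\]
Its norm is $\alpha\sqrt{1+\nu T}=R$.
It equals $Y$ on $I_0\cup\dots\cup I_T$.
On each pair, its value lies in $[-R,R]$, where $z\mapsto|z-R|+|z+R|$ is minimal.
Thus $f^\star$ minimizes the loss at every input, and it solves \eqref{opb:general}.

\paragraph{The error.}
The constants and all the answers lie in $JW_T$.
So the output has prediction vector $Jh$ for some $h\in W_T$, and in the notation of \eqref{equ:J} this means that $\xi_T=0$.
On the pairs, $\hat f$ incurs at least the loss of $f^\star$.
On the blocks, we use that the entries of $\sigma_t$ lie in $[-1,1]$:
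\begin{align*}
  n\bigl(C(\hat f)-C(f^\star)\bigr)
  &\ge\sum_{t=0}^T\sum_{i\in I_t}|(Jh)_i-Y_i|
  \ge\sum_{t=0}^T|\iprod{Jh-Y}{\sigma_t}|\\
  &=\sqrt m\,|\xi_0-\alpha|+\sum_{t=1}^T\frac{\norm{\sigma_t}}{2\sqrt\nu}|\xi_t-\xi_{t-1}|
  &&(\text{Equation~\eqref{equ:J}})\\
  &\ge\sqrt m\left(|\xi_0-\alpha|+\sum_{t=1}^T|\xi_t-\xi_{t-1}|\right)
  &&(\text{Equation~\eqref{equ:sigma}})\\
  &\ge\alpha\sqrt m
  &&(\xi_T=0).
\end{align*}
Finally, Equation~\eqref{equ:n}, the choice of $m$ and $\nu\le1$ give
\[
  \frac{n(1+\nu T)}{m}\le(2+4\nu T)(1+\nu T)+\frac14=\left(2\nu T+\frac32\right)^2 .
\]
With $G=1/\sqrt n$, we conclude that
\[
  C(\hat f)-C(f^\star)\ge\frac{\alpha\sqrt m}{n}=GR\sqrt{\frac m{n(1+\nu T)}}\ge\frac{GR}{2\nu T+3/2}.
\]
This completes the proof. \qed

\section{Implementation details}
\label{app:losses}

Write $\clip(u;a,b)=\min\{\max\{u,a\},b\}$.
Up to the factor $-\lambda$, the pseudo-residuals $r=\prox_{\lambda D}(z)-z$ of Algorithm~\ref{alg:dpb} are the proximal directions computed by \citet[Appendix~B]{fouillen2023}.
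They read as follows.
\begin{description}
  \item[Least absolute deviations:] $r_i=\clip(Y_i-z_i;\,-\lambda/n,\,\lambda/n)$.
  \item[Pinball loss of level $\tau$:] $r_i=\clip(Y_i-z_i;\,(\tau-1)\lambda/n,\,\tau\lambda/n)$.
  \item[Hinge loss:] $r_i=Y_i\clip(1-Y_iz_i;\,0,\,\lambda/n)$.
\end{description}
Apart from the fit, an iteration therefore takes $O(n)$ operations.
For these losses $G=1/\sqrt n$, so $GR$ is a bound on the root mean square of $f^\star-f_0$ over the sample.

\end{document}
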